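# Deterministic Online Continuous Submodular Maximization with Few Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Hassani and Karbasi gave two deterministic algorithms for the online maximization of monotone DR-submodular functions. Online Gradient Ascent uses one gradient per round and attains the ratio $1/2$. Meta-Frank-Wolfe uses $K$ gradients and attains $1-1/e$, up to a regret term of order $T/K$. We determine the trade-off between these two results. With $q$ parallel first-order queries per round, the best deterministic ratio for $\gamma$-weakly DR-submodular functions is exactly $1-(1+\gamma^2/m)^{-m}$, where $m=q$. With $q$ sequential queries, the same formula holds with $m=2^q-1$. We also solve every intermediate batch schedule. The exponential gain comes from function values: with $K$ gradients and $V$ values, the unavoidable loss per round relative to $1-1/e$ is $\Theta(1/(K2^V))$. In particular, one gradient and $\lceil\frac12\log_2T\rceil$ values per round give $O(\sqrt T)$ deterministic $(1-1/e)$-regret, without any smoothness assumption.

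## 1 Introduction

A system that makes repeated decisions usually learns about its objective by probing it. Each probe may require a simulation or a pass over data, so the number of probes per decision is a basic cost. For concave rewards this cost is minimal. One gradient at the played point yields the optimal $O(\sqrt T)$ regret, and the guarantee holds with certainty, even against an environment that can predict the learner (Zinkevich, 2003).

For monotone DR-submodular rewards, Chen, Hassani and Karbasi (2018) offer a choice. Their Online Gradient Ascent needs one gradient per round, but competes with only half of the optimum. Their Meta-Frank-Wolfe competes with a $1-1/e$ fraction, but needs $\sqrt T$ gradients per round for $O(\sqrt T)$ regret. Later work reached $1-1/e$ with one gradient, taken at a random point that the adversary cannot foresee (Zhang et al., 2022).

This leaves a question about the two original algorithms. What can a learner obtain from a given number of queries when it cannot hide where it will look? We show that both algorithms are optimal in a precise sense. We also show that function values, which neither algorithm uses, reduce the number of queries exponentially.

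**Our contributions.** For $\gamma\in(0,1]$, let
$$\alpha_m=\alpha_m(\gamma)=1-\left(1+\frac{\gamma^2}{m}\right)^{-m}.$$

- We propose Bracketed Gradient Ascent. With $V$ values and $K$ gradients per round, it has $O(\sqrt T)$ regret at the ratio $\alpha_{K2^V}$. For $\gamma=1$, it replaces the $\sqrt T$ queries of Meta-Frank-Wolfe by $O(\log T)$.
- With first-order queries in batches of sizes $k_1,\dots,k_b$, we prove that the optimal deterministic ratio is exactly $\alpha_m$, where $m=\prod_i(k_i+1)-1$. Since $\alpha_1=\gamma^2/(1+\gamma^2)$, Online Gradient Ascent has the best ratio among deterministic one-query learners. No fixed budget reaches $1-e^{-\gamma^2}$, although one random query attains $1-e^{-\gamma}$.
- For smooth DR-submodular functions, we prove that the $(1-1/e)$-regret must contain a term of order $T/(K2^V)$. Thus no deterministic gradient method avoids the $T/K$ term of Meta-Frank-Wolfe, however adaptively it queries.

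The lower bounds hold on the simplex, for every horizon, and with unlimited computation.

## 2 Preliminaries

### 2.1 Notation

The domain is $\mathcal X=[0,1]^n$, and the feasible set $\mathcal P\subseteq\mathcal X$ is compact and convex. We write $D$ for its Euclidean diameter and $R=\max_{x\in\mathcal P}\|x\|$. The number $G$ bounds $\|\nabla f_t\|$ on the convex hull of $\mathcal P\cup\{0\}$. The *mass* of $x$ is $|x|=\sum_ix_i$, and the simplex is $\mathcal S_n=\{x\ge0:|x|\le1\}$. The standard basis vectors are $e_1,\dots,e_n$, and $\mathbf 1$ is their sum.

### 2.2 Submodularity

Let $\mathcal F_\gamma$ be the class of $C^1$ functions $f:\mathcal X\to\mathbb R_+$ such that
$$\nabla f(x)\ge\gamma\nabla f(y)\ge0\qquad\text{whenever }x\le y .$$
These are the monotone $\gamma$-weakly DR-submodular functions, and $\gamma=1$ is the DR-submodular case. We use two standard inequalities:
$$f(y)-f(x)\ge\gamma\langle\nabla f(y),y-x\rangle\qquad(x\le y),\tag{1}$$
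$$\gamma\,(f(y)-f(x))\le\langle\nabla f(x),y\rangle\qquad(x,y\in\mathcal X).\tag{2}$$
The first follows by integrating from $x$ to $y$. For the second, integrate from $x$ to $x\vee y$, and use $f(y)\le f(x\vee y)$ and $(x\vee y)-x\le y$.

### 2.3 Online Maximization with a Query Budget

In round $t$, the learner plays $x_t\in\mathcal P$ and observes $f_t(x_t)$. Before the round ends, it may query $f_t$ at any points of $\mathcal X$ and receives exact answers. Its $\alpha$-regret is
$$\mathcal R_\alpha=\alpha\max_{y\in\mathcal P}\sum_{t=1}^Tf_t(y)-\sum_{t=1}^Tf_t(x_t).$$
We consider two kinds of per-round budget.

**Mixed budget $(V,K)$.** The learner makes $V\ge0$ value queries and $K\ge1$ gradient queries, adaptively and in any order. We set $m=K2^V$.

**Batched budget $(k_1,\dots,k_b)$.** Every query is first-order: it returns both the value and the gradient. The $k_i\ge1$ queries of batch $i$ are chosen together, after the earlier batches have been answered. We set $m=\prod_i(k_i+1)-1$.

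## 3 Algorithms and Main Results

### 3.1 $\alpha_m$ Guarantee via Bracketed Gradient Ascent

Zhang et al. (2022) showed that an exponentially weighted average of the gradients on the segment from $0$ to $x$ is a good ascent direction. Our observation is that some single gradient on this segment is already good, and that it can be located by bisection on function values.

Put $a=\gamma^2/m$ and $\alpha=1-(1+a)^{-m}$. Given $f$ and $x$, define
$$M=\frac{f(x)}{\alpha},\qquad \Phi(i)=(1+a)^i\left(M-f\left(\tfrac im x\right)\right),\qquad 0\le i\le m.$$
Then $\Phi(0)\le M=\Phi(m)$. We call a pair $l<r$ a *bracket* if $\Phi(l)\le M\le\Phi(r)$. One value query halves a bracket, and Lemma 1 in Appendix A shows that the gradients inside any bracket suffice.

> **Algorithm 1: Bracketed Gradient Ascent**
>
> **Input:** $\mathcal P$, $x_1\in\mathcal P$, a mixed budget $(V,K)$, step sizes $\eta_t=D/(G\sqrt t)$.
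>
> For $t=1,\dots,T$:
> 1. Play $x_t$. Define $M$ and $\Phi$ from $f_t$ and $x_t$, and set $(l,r)=(0,m)$.
> 2. Repeat $V$ times: let $i=(l+r)/2$, and set $r=i$ if $\Phi(i)\ge M$ and $l=i$ otherwise.
> 3. Let $g_t=\sum_{i=l+1}^r\lambda_i\nabla f_t(\frac imx_t)$, where $\lambda_i\propto(1+a)^i$ and $\sum_i\lambda_i=1$.
> 4. Let $x_{t+1}$ be the Euclidean projection of $x_t+\eta_tg_t$ onto $\mathcal P$.

Under a batched budget, step 2 becomes the multiway search described in Appendix A.

**Theorem 1 (Proof in Appendix A).** *Let $f_1,\dots,f_T\in\mathcal F_\gamma$. Under either kind of budget, Bracketed Gradient Ascent satisfies*
$$\mathcal R_{\alpha_m}\le\frac{3\alpha_m}{2\gamma}DG\sqrt T .$$
*When $\gamma=1$, it also satisfies*
$$\mathcal R_{1-1/e}\le DG\left(\sqrt T+\frac T{2m}\right).$$
*For any $\gamma$, if the gradients are $\beta$-Lipschitz and the algorithm is run with $a=\gamma/m$, then $\mathcal R_\alpha\le\frac32DG\sqrt T+\frac{\beta R^2T}{2m}$ for $\alpha=1-(1+\gamma/m)^{-m}$.*

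For $m=1$, the algorithm is Online Gradient Ascent, and the first bound is exactly the deterministic bound in Theorem 2 of Chen, Hassani and Karbasi (2018).

The ratio $\alpha_K$ can also be obtained by changing one index in Meta-Frank-Wolfe. That algorithm builds $x_t=x_t(K)$ from $x_t(0)=0$ by the steps $x_t(k+1)=x_t(k)+v_t^k/K$, where $v_t^k$ comes from a linear learner with regret at most $\rho$. Give this learner the gradient at $x_t(k+1)$ in place of the gradient at $x_t(k)$. For $y\in\mathcal P$, let $u_k=\sum_t(f_t(y)-f_t(x_t(k)))$. Then (1) and (2) give
$$u_k-u_{k+1}\ge\tfrac\gamma K(\gamma u_{k+1}-\rho).$$
Solving this recursion gives $\mathcal R_{\alpha_K}\le\alpha_K\rho/\gamma$. After this shift, Online Gradient Ascent is the case $K=1$ of Meta-Frank-Wolfe.

### 3.2 Optimality of the Ratio via a Hidden Coordinate

**Theorem 2 (Proof in Appendix C).** *Fix $\gamma\in(0,1]$, a batched budget, and $\varepsilon\in(0,1)$. There is a dimension $n$ with the following property. For every $T$ and every deterministic learner on $\mathcal S_n$ with this budget, there are $f_1,\dots,f_T\in\mathcal F_\gamma$ such that*
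$$f_t(x_t)\le\alpha_m+\varepsilon\ \text{ for every }t,\qquad\max_{y\in\mathcal S_n}\sum_{t=1}^Tf_t(y)\ge(1-\varepsilon)T .$$
*The values and partial derivatives of these functions lie in $[0,1]$. Their gradients are Lipschitz, with a constant independent of $T$.*

Thus every ratio above $\alpha_m$ forces linear regret, and Theorems 1 and 2 determine the optimal ratio exactly.

The adversary answers each query as if the function depended only on mass. Afterwards, it makes a coordinate that the learner rarely examined worth almost $1$. This requires the function to be steep near every queried mass. Between those masses it can be flatter, which lowers the learner's reward.

The same argument applies to randomized learners whose query is visible in advance.

**Corollary 1 (Proof in Appendix C).** *Suppose that the learner observes only $f_t(x_t)$ and $\nabla f_t(x_t)$, and that the adversary sees $x_t$ before choosing $f_t$. For every $\alpha>\gamma^2/(1+\gamma^2)$, there is an $n$ such that every randomized learner on $\mathcal S_n$ can be forced to have expected $\alpha$-regret $\Omega(T)$.*

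### 3.3 Optimality of the $T/(K2^V)$ Term

We now separate values from gradients. Let $\mathcal B_n$ consist of the functions $f\in\mathcal F_1$ on $[0,1]^n$ with
$$0\le f\le1,\qquad\|\nabla f\|_\infty\le2,\qquad\|\nabla f(x)-\nabla f(y)\|_\infty\le2\|x-y\|_1 .$$
These are the usual regularity conditions for the simplex, and their constants do not depend on the budget.

**Theorem 3 (Proof in Appendix D).** *Fix a mixed budget $(V,K)$, and let $m=K2^V$. There is $n_0=O(m^3\log(2m))$ such that, for all $n\ge n_0$ and all $T$, the minimax $(1-1/e)$-regret $\mathcal R^*$ of deterministic learners on $\mathcal S_n$ against $\mathcal B_n$ satisfies*
$$\frac{T}{600\,K2^V}\le\mathcal R^*\le\frac{T}{5\,K2^V}+\sqrt{2T\ln(n+1)} .$$
*The lower bound holds even if every value query also returns the gradient.*

Consider a budget that depends only on $T$, and suppose that we want regret $O(\sqrt{T\log(n+1)})$ in all dimensions. By Theorem 3, $m\ge\sqrt T$ is sufficient. Taking $n=n_0$ shows that $m=\Omega(\sqrt{T/\log T})$ is necessary. Hence the required number of queries per round is

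- $\widetilde\Theta(\sqrt T)$ if only gradients can be queried;
- $(\frac12+o(1))\log_2T$ if values can be queried as well.

The exponential separation persists in the Euclidean normalization. Dividing the hard functions by $2n_0$ gives $G,\beta,R\le1$ and $D=\sqrt2$, with regret $\Omega(T/(m^4\log(2m)))$. A dimension-free guarantee of order $(DG+\beta R^2)\sqrt T$ therefore requires $m=T^{\Omega(1)}$. We do not determine the best exponent in this normalization.

## 4 Numerical Comparison

The table evaluates the optimal deterministic ratios for $\gamma=1$. Both rows tend to $1-1/e\approx0.6321$.

| First-order queries per round | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Parallel | 0.5000 | 0.5556 | 0.5781 | 0.5904 | 0.5981 |
| Sequential | 0.5000 | 0.5781 | 0.6073 | 0.6202 | 0.6263 |

## 5 Related Work

**Submodular functions.** The offline ratios $1-1/e$ and $\gamma^2/(1+\gamma^2)$ for continuous objectives are due to Bian et al. (2017) and Hassani et al. (2017). Exponential weights of the kind used in step 3 come from the non-oblivious search of Filmus and Ward (2014). Mitra et al. (2021) use a finite sum along a ray in the offline continuous setting. The numbers $1-(1+1/m)^{-m}$ appear in Buchbinder and Feldman (2024) as the guarantee of a local search for set functions over a matroid. What is new here is the bracket search, and the proof that these numbers are exact online thresholds.

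**Online submodular optimization.** Zhang et al. (2019) and Pedramfar et al. (2024) reduce the query cost of Meta-Frank-Wolfe by random blocking, at the price of larger regret. Zhang et al. (2022) obtain expected $(1-e^{-\gamma})$-regret $O(\sqrt T)$ from one randomly placed gradient. Pedramfar and Aggarwal (2024) call inequalities like our Lemma 1 upper linearizations. They also obtain the ratio $1-e^{-\gamma}$ against oblivious adversaries from gradients at the played points alone. Theorem 2 shows that randomness is essential for these one-query results. Corollary 1 shows that the last one cannot extend to adversaries who see the current play.

**Lower bounds.** Hiding good coordinates behind a function of total mass is a standard technique (Vondrák, 2013; Harshaw et al., 2019), and our Lemma 2 is a version of it. The closest result is that of Pedramfar and Aggarwal (2027). For subexponentially many queries, they prove that $1-e^{-\gamma}$ is optimal, and that $\gamma^2/(1+\gamma^2)$ is optimal when queries must stay in a general convex set. Their bounds restrict the location and total number of queries. Ours allow arbitrary locations and arbitrarily many rounds in a fixed dimension, and restrict only the number of queries in each round. Altering a function between sample points is the classical fooling argument of numerical integration; see Kiefer (1957) and Novak (1992) for monotone integrands.

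## 6 Conclusion

We determined the optimal deterministic ratio for every schedule of first-order queries, and the order of the loss for every mixture of values and gradients. The loss is inversely proportional to the number of gradients, and it decays exponentially in the number of values. Our results assume exact answers. The exact constant for adaptive gradient-only learners remains open.

## References

- A. Bian, B. Mirzasoleiman, J. Buhmann, A. Krause. Guaranteed non-convex optimization: Submodular maximization over continuous domains. AISTATS, 2017.
- N. Buchbinder, M. Feldman. Deterministic algorithm and faster algorithm for submodular maximization subject to a matroid constraint. arXiv:2408.03583, 2024.
- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. 2006.
- L. Chen, H. Hassani, A. Karbasi. Online continuous submodular maximization. arXiv:1802.06052, 2018.
- Y. Filmus, J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. SIAM J. Comput., 2014.
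- C. Harshaw, M. Feldman, J. Ward, A. Karbasi. Submodular maximization beyond non-negativity. ICML, 2019.
- H. Hassani, M. Soltanolkotabi, A. Karbasi. Gradient methods for submodular maximization. NeurIPS, 2017.
- E. Hazan. *Introduction to Online Convex Optimization*. 2016.
- J. Kiefer. Optimum sequential search and approximation methods under minimum regularity assumptions. J. SIAM, 1957.
- S. Mitra, M. Feldman, A. Karbasi. Submodular + concave. NeurIPS, 2021.
- E. Novak. Quadrature formulas for monotone functions. Proc. AMS, 1992.
- M. Pedramfar, V. Aggarwal. From linear to linearizable optimization. arXiv:2405.00065, 2024.
- M. Pedramfar, V. Aggarwal. The origin matters: Optimal approximation for monotone submodular maximization with feasible queries. arXiv:2612.41940, 2027.
- M. Pedramfar, Y. Nadew, C. Quinn, V. Aggarwal. Unified projection-free algorithms for adversarial DR-submodular optimization. arXiv:2403.10063, 2024.
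- J. Vondrák. Symmetry and approximability of submodular maximization problems. SIAM J. Comput., 2013.
- M. Zhang, L. Chen, H. Hassani, A. Karbasi. Online continuous submodular maximization: From full-information to bandit feedback. arXiv:1910.12424, 2019.
- Q. Zhang, Z. Deng, Z. Chen, H. Hu, Y. Yang. Stochastic continuous submodular maximization: Boosting via non-oblivious function. ICML, 2022.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## Appendix A. Proof of Theorem 1

We first show that every bracket gives a linear upper bound on the regret of one round.

**Lemma 1.** *Let $f\in\mathcal F_\gamma$, let $(l,r)$ be a bracket for $f$ and $x$, and let $g$ be the average in step 3. Then for every $y\in\mathcal X$,*
$$\alpha f(y)-f(x)\le\frac\alpha\gamma\langle g,y-x\rangle .$$

*Proof.* Write $h_i=f(\frac imx)$ and $\nabla_i=\nabla f(\frac imx)$. By (1) and (2),
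$$\tfrac\gamma m\langle\nabla_i,x\rangle\le h_i-h_{i-1},\qquad\tfrac\gamma m\langle\nabla_i,y\rangle\ge a(f(y)-h_i).\tag{3}$$
Subtracting gives
$$\begin{aligned}\tfrac\gamma m\langle\nabla_i,y-x\rangle&\ge a(f(y)-M)+(1+a)(M-h_i)-(M-h_{i-1})\\&=a(f(y)-M)+(1+a)^{1-i}\big(\Phi(i)-\Phi(i-1)\big).\end{aligned}$$
Average over $l<i\le r$ with the weights $\lambda_i$. The last terms telescope to a positive multiple of $\Phi(r)-\Phi(l)\ge0$. Hence $\langle g,y-x\rangle\ge\gamma(f(y)-M)$. Multiply by $\alpha/\gamma$. ∎

*Proof of Theorem 1.* Under a mixed budget, step 2 maintains a bracket and ends with $r-l=K$. So step 3 uses $K$ gradients.

Under a batched budget, start from $(l,r)=(0,m+1)$, where $m+1$ is a dummy index. For a batch of size $k$, query the points $\frac imx_t$ at the $k$ indices $i$ that divide $[l,r]$ into $k+1$ equal parts. Keep the first part whose right endpoint is one of these indices and has $\Phi\ge M$. If there is none, keep the last part.

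Throughout this search, either $l=0$ or $\Phi(l)<M$. Also, $r$ is either the dummy or a queried index with $\Phi(r)\ge M$. After the last batch, $r=l+1$. Since $\Phi(m)=M$, we have $l\ne m$, so $r$ is not the dummy. Thus $(l,r)$ is a bracket, and the one gradient needed in step 3 has already been queried.

In both cases $\|g_t\|\le G$. For every such sequence, step 4 guarantees $\sum_t\langle g_t,y-x_t\rangle\le\frac32DG\sqrt T$ for all $y\in\mathcal P$ (Hazan, 2016, Theorem 3.1). Summing Lemma 1 gives the first bound.

Now let $\gamma=1$. The elementary inequality
$$e\le(1+1/m)^{m+1/2}\le(1+1/m)^m\left(1+\tfrac1{2m}\right)\tag{4}$$
shows that $1-1/e=(1-\mu)\alpha_m+\mu$ with $\mu=1-(1+1/m)^m/e\in[0,\frac1{2m}]$. Therefore $\mathcal R_{1-1/e}=(1-\mu)\mathcal R_{\alpha_m}+\mu\mathcal R_1$. The second bound follows from $\mathcal R_1\le DGT$ and $\frac32\alpha_m\le1$.

Finally, suppose that the gradients are $\beta$-Lipschitz and $a=\gamma/m$. In place of (3), we have
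$$\tfrac1m\langle\nabla_i,x\rangle\le h_i-h_{i-1}+\tfrac{\beta R^2}{2m^2},\qquad\tfrac1m\langle\nabla_i,y\rangle\ge a(f(y)-h_i).$$
The same telescoping gives $\alpha f(y)-f(x)\le\frac\alpha\gamma\big(\langle g,y-x\rangle+\frac{\beta R^2}{2m}\big)$. Sum over the rounds and use $\alpha\le1-e^{-\gamma}\le\gamma$. ∎

## Appendix B. Two Lemmas for the Lower Bounds

Fix $\delta\in(0,1/4]$, and choose $L\ge1$ with $(L+1)e^{-\gamma(L-1)}\le\delta$.

A *profile* is a nonnegative, nonincreasing $C^1$ function $w$ on an interval such that $|w'(s)|\ge\gamma|w'(s')|$ whenever $s\le s'$. For $\gamma=1$, profiles are convex. A profile on $[0,\infty)$ is *exponential on $I$* if $w'=-\gamma w$ on $I\cap[0,\infty)$.

The first lemma hides a valuable coordinate inside a function of mass.

**Lemma 2.** *Let $w$ be a profile on $[0,\infty)$. Let $H$ be a concave, nondecreasing $C^1$ function on $[0,\infty)$ with $w(0)\le H\le1$. Put $f^0(x)=H(|x|)-w(|x|)$. There are $f^1,\dots,f^n$ such that $f^0,\dots,f^n$ belong to $\mathcal F_\gamma$, take values in $[0,1]$, and have the following properties.*

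1. *For $j\ge1$, we have $f^j(e_j)\ge H(1)-3\delta$.*
2. *If $x_j\le\delta$, then $f^j(x)=H(|x|)-w(|x|-x_j)e^{-\gamma x_j}$.*
3. *The functions $f^j$ and $f^0$ have the same value and gradient at $x$ in each of two cases: (a) $x_j\le\delta$ and $w$ is exponential on $[|x|-\delta,|x|]$; (b) $|x|\ge L+1$ and $w$ is exponential on $[1,\infty)$.*
4. *Suppose that $|w'|\le1$, that $w'$ is $\Lambda$-Lipschitz, and that $H'$ is $\Lambda'$-Lipschitz. Then every partial derivative of $f^0,\dots,f^n$ is at most $1+H'(0)$ and is $O(\Lambda+\Lambda'+1/\delta)$-Lipschitz in each coordinate. For $\gamma=1$, this Lipschitz constant is at most $\Lambda'+\max\{\Lambda,1\}$.*

*Proof.* We first split $w$ into two profiles, $w=w_1+w_2$. If $w$ is not exponential on $[1,\infty)$, take $w_2=0$. Otherwise, let
$$\theta(s)=\min\{1,e^{-\gamma(L-\max\{s,1\})}\},\qquad w_1(u)=\int_u^\infty(1-\theta)|w'|,\qquad w_2(u)=\int_u^\infty\theta|w'| .$$
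Since $1-\theta$ is nonincreasing, $w_1$ is a profile, and it vanishes on $[L,\infty)$. The function $|w_2'|$ is a constant multiple of $|w'|$ on $[0,1]$, is constant on $[1,L]$, and is nonincreasing afterwards. So $w_2$ is also a profile. Integrating over these three ranges gives
$$w_2(0)\le e^{-\gamma(L-1)}+(L-1)\gamma w(L)+w(L)\le(L+1)e^{-\gamma(L-1)}\le\delta .$$

Next, define a decreasing $C^1$ function $v$ on $[0,1]$. On $[0,\delta]$, let $v(y)=e^{-\gamma y}$. On $[\delta,2\delta]$, let $|v'|$ change linearly from $\gamma e^{-\gamma\delta}$ to $e^{-\gamma\delta}$. On $[2\delta,1]$, let $|v'|=e^{-\gamma\delta}$. Then
$$v(1)=e^{-\gamma\delta}\delta(3-\gamma)/2\in[0,2\delta].$$
Moreover, $|v'|$ decreases on $[0,\delta]$, is at most $e^{-\gamma\delta}$ afterwards, and is everywhere at least $\gamma e^{-\gamma\delta}$. Hence $v$ is a profile.

With $u=|x|-x_j$, set
$$f^j(x)=H(|x|)-w_1(u)v(x_j)-w_2(u)e^{-\gamma x_j}.$$
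Its partial derivatives are
$$\begin{aligned}\partial_if^j&=H'(|x|)+|w_1'(u)|\,v(x_j)+|w_2'(u)|\,e^{-\gamma x_j}\qquad(i\ne j),\\ \partial_jf^j&=H'(|x|)+w_1(u)\,|v'(x_j)|+\gamma w_2(u)\,e^{-\gamma x_j}.\end{aligned}\tag{5}$$
All factors in (5) are nonnegative. When $x$ increases, at most one factor in each summand can increase, and it does so by a factor of at most $1/\gamma$. Also, $f^j(0)=H(0)-w(0)\ge0$ and $f^j\le H\le1$. Thus $f^j\in\mathcal F_\gamma$, with values in $[0,1]$. The same reasoning applies to $f^0$, whose partial derivatives all equal $H'(|x|)+|w'(|x|)|$.

Property 1 follows from $v(1)\le2\delta$ and $w_2(0)\le\delta$. Property 2 follows from the definition of $v$.

In both cases of property 3, $f^j$ has the same value and gradient at $x$ as $H(|x|)-w(u)e^{-\gamma x_j}$. In case (b), this holds because $u\ge L$, so that $w_1(u)=w_1'(u)=0$. In both cases $w$ is exponential on $[u,|x|]$. So the value is $H(|x|)-w(|x|)$ and every partial derivative is $H'(|x|)+\gamma w(|x|)$, as for $f^0$.

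Property 4 is immediate for $f^0$. For $f^j$, it follows from (5), because $v,|v'|\le1$, the function $\theta$ is $1$-Lipschitz, and $v'$ is $(1/\delta)$-Lipschitz. When $\gamma=1$, the function $v'$ is $1$-Lipschitz, and $w_1',w_2'$ are nondecreasing with sum $w'$. This gives the sharper constant. ∎

Call coordinate $j$ *exposed* in a round if some point $x$ played or queried in that round has $|x|<L+1$ and $x_j>\delta$. The second lemma selects one hidden coordinate for all rounds.

**Lemma 3.** *Suppose that a deterministic learner plays or queries at most $Q$ points per round, and let $n\ge Q(L+1)/\delta^2$ and $A\le1$. Suppose that an answering strategy has the following properties in every round:*

- *its answers, including the reward, agree with some $f^0\in\mathcal F_\gamma$;*
- *for each unexposed $j$, they also agree with some $f^j\in\mathcal F_\gamma$ with $f^j(e_j)\ge A-3\delta$.*

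*Then some fixed sequence of these functions produces the same interaction and satisfies $\sum_tf_t(e_j)\ge(A-4\delta)T$ for some $j$.*

*Proof.* Run the learner against the strategy for $T$ rounds. Each round exposes at most $Q(L+1)/\delta\le\delta n$ coordinates. So some $j$ is exposed in at most $\delta T$ rounds. Use that round's $f^0$ when $j$ is exposed, and that round's $f^j$ otherwise. By induction on the answers, the learner repeats the same interaction on this sequence. The total value of $e_j$ is at least $(1-\delta)(A-3\delta)T\ge(A-4\delta)T$. ∎

## Appendix C. Proof of Theorem 2 and Corollary 1

We need one more lemma, which describes how flat a profile can be between two queries. It is stated with the axis reversed.

**Lemma 4.** *Let $0<\ell\le1$ and $\min\{\gamma\ell,\ \ln(1+\gamma^2\ell)+3\delta\}\le d\le\gamma\ell$. There is an increasing $C^1$ function $W$ on $[0,\ell]$, with $W(0)=1$ and $W(\ell)=e^d$, such that:*

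1. *$W'\le\gamma W$, with equality on $[0,\min\{\delta,\ell\}]$ and at $\ell$;*
2. *$W'(\tau)\ge\gamma W'(\tau')$ whenever $\tau'\le\tau$;*
3. *$W'$ is $O(1/\delta)$-Lipschitz.*

*Proof.* The function $W_1(\tau)=e^{\gamma\tau}$ has all three properties. It settles the case $\ell\le3\delta$, in which $d=\gamma\ell$.

Let $\ell>3\delta$. Let $\chi$ equal $1$ on $[0,\delta]$ and at $\ell$, equal $0$ on $[2\delta,\ell-\delta]$, and be linear on the two remaining intervals. Define $W_0$ by $W_0(0)=1$ and
$$W_0'(\tau)=\gamma\chi(\tau)W_0(\tau)+\gamma^2(1-\chi(\tau))\,W_0(\min\{\tau,2\delta\}).$$
This is a linear differential equation on each of $[0,2\delta]$ and $[2\delta,\ell]$. Its solution is increasing and has property 1. It is therefore at most $e$, and property 3 follows.

For property 2, suppose first that $\tau'\le2\delta$. Then
$$W_0'(\tau)\ge\gamma^2W_0(\min\{\tau,2\delta\})\ge\gamma^2W_0(\tau')\ge\gamma W_0'(\tau').$$
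On $[2\delta,\ell]$, we have $W_0'=c+\chi\cdot(\gamma W_0-c)$ with $c=\gamma^2W_0(2\delta)$. This is nondecreasing, which covers the case $\tau'\ge2\delta$.

Across $[2\delta,\ell-\delta]$, the function $W_0$ grows by the factor $1+\gamma^2(\ell-3\delta)$. Across the rest of $[0,\ell]$, it grows by a factor of at most $e^{3\delta}$. Together with property 1, this gives $W_0(\ell)\le e^d\le W_1(\ell)$. Convex combinations preserve all three properties, so a suitable convex combination of $W_0$ and $W_1$ works. ∎

*Proof of Theorem 2.* Let $\delta=\varepsilon/(4(m+1))$ and $n\ge(m+1)(L+1)/\delta^2$. Define
$$\psi_N(\ell)=N\ln(1+\gamma^2\ell/N)\quad(N\ge1),\qquad\psi_0=0 .$$
This is nondecreasing in $N$ and in $\ell$, and concavity of the logarithm gives
$$\psi_N(\ell)+\psi_{N'}(\ell')\le\psi_{N+N'}(\ell+\ell').\tag{6}$$

**The answering strategy.** Fix a round, and let $\sigma=|x_t|\le1$. The *marks* are $0$, $\sigma$, and the queried masses between them. They cut $[0,\sigma]$ into *cells*. The last cell is *open* as long as no query has had mass at least $\sigma$. Every cell that is not open is *closed*. If $\sigma=0$, there are no cells.

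The adversary assigns a number $\varphi(s)$ to each mark $s$, with $\varphi(0)=0$. For $s\ge\sigma$, it puts $\varphi(s)=\varphi(\sigma)+\gamma(s-\sigma)$. It announces the reward $1-e^{-\varphi(\sigma)}$. It answers a query of mass $s$ with the value $1-e^{-\varphi(s)}$ and the gradient $\gamma e^{-\varphi(s)}\mathbf 1$.

Let $N$ be the product of $k_i+1$ over the batches still to come. The adversary maintains the following invariant. Across each cell of length $\ell$, the increment $d$ of $\varphi$ satisfies
$$\min\{\gamma\ell,\ \psi_{N-o}(\ell)+3\delta N\}\le d\le\gamma\ell,\tag{7}$$
where $o=1$ for an open cell and $o=0$ for a closed cell.

Initially $N=m+1$, and the adversary sets $\varphi(\sigma)=\min\{\gamma\sigma,\psi_m(\sigma)+3\delta(m+1)\}$. The reward is therefore at most $1-e^{-\psi_m(1)-\varepsilon}\le\alpha_m+\varepsilon$.

**Maintaining the invariant.** A batch of size $k$ changes $N$ to $N'=N/(k+1)$ and cuts each cell into at most $k+1$ pieces. Fix a cell, and add the subscripts of $\psi$ that (7) assigns to its pieces.

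- If the cell was closed, the sum is at most $(k+1)N'=N$.
- If it was open and its last piece remains open, the sum is at most $N-1$.
- If it was open and now closes, then some query has mass at least $\sigma$. There are then at most $k$ pieces, and the sum is at most $kN'\le N-1$.

By (6), the lower bounds in (7) for the pieces add up to at most the lower bound for the old cell, and hence to at most $d$. Their upper bounds add up to $\gamma\ell\ge d$. So $d$ can be divided among the pieces in accordance with (7). This defines $\varphi$ at the new marks.

**Building a profile.** At the end of the round, $N=1$. On each closed cell $[s_0,s_1]$, put
$$w(s)=e^{-\varphi(s_1)}W(s_1-s),$$
with $W$ from Lemma 4. Let $p$ be the right endpoint of the last closed cell. If there is no closed cell, let $p=0$ and $w(0)=1$. For a parameter $\lambda\ge\gamma$, continue $w$ by
$$w(p+\tau)=w(p)\left(1-\frac\gamma\lambda\left(1-e^{-\lambda\tau}\right)\right),\qquad\tau\ge0 .$$

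The pieces agree in value at every junction, and both have $w'=-\gamma w$ there. So $w$ is $C^1$. Each piece is a profile, and $|w'|\le\gamma w$ everywhere. If $s$ lies in a closed cell with right endpoint $s_1$, and $s'\ge s_1$, then
$$|w'(s)|\ge\gamma|w'(s_1)|=\gamma^2w(s_1)\ge\gamma|w'(s')|.$$
Thus $w$ is a profile on $[0,\infty)$.

Moreover, $w$ is exponential on $[s-\delta,s]$ for every mark $s\le p$. This follows by induction on the marks, because $w$ is exponential on the last $\delta$ of each closed cell, and on the whole cell if it is shorter than $\delta$.

We now apply Lemma 2 with $H\equiv1$. There are two cases.

*Case 1: there is no open cell, or the open cell has $d=\gamma\ell$.* Take $\lambda=\gamma$. Then $w$ is exponential on $[p,\infty)\supseteq[1,\infty)$, and $w=e^{-\varphi}$ at all played and queried masses. So $f^0$ agrees with all answers. By property 3 of Lemma 2, so does $f^j$ for every unexposed $j$.

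*Case 2: the open cell $[p,\sigma]$ has $3\delta\le d<\gamma\ell$.* All queried masses are then marks in $[0,p]$. By property 3(a) of Lemma 2, the query answers agree with $f^0$ and with $f^j$ for every unexposed $j$, whatever $\lambda$ is. It remains to match the reward, and for this we choose $\lambda$ separately for each $j$.

Let $y=(x_t)_j\le\delta$, or $y=0$ when $j=0$. Then $2\delta\le d-\gamma y<\gamma(\ell-y)$. The ratio $w(\sigma-y)/w(p)$ is continuous in $\lambda$. It equals $e^{-\gamma(\ell-y)}$ at $\lambda=\gamma$, and it tends to $1$ as $\lambda\to\infty$. Choose $\lambda$ so that it equals $e^{-(d-\gamma y)}$. Property 2 of Lemma 2, or the definition of $f^0$, then gives
$$f^j(x_t)=1-w(p)e^{-d}=1-e^{-\varphi(\sigma)},$$
as announced. Also $\gamma/\lambda\ge1-e^{-2\delta}\ge\delta$, so $\lambda\le1/\delta$.

**Conclusion.** A round involves at most $1+\sum_ik_i\le m+1$ points. Lemma 3 with $A=1$ gives a sequence on which some $e_j$ earns at least $(1-4\delta)T\ge(1-\varepsilon)T$. In both cases, $|w'|\le1$ and $w'$ is $O(1/\delta)$-Lipschitz. The regularity claims follow from property 4 of Lemma 2. ∎

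*Proof of Corollary 1.* Use the strategy above for one batch consisting of the single query $x_t$, so that $m=1$. The answers, the exposed coordinates, and the functions $f^j$ are all determined by $x_t$.

For each $j$, consider the adversary that sees $x_t$, and then selects $f^j$ if $j$ is unexposed and $f^0$ otherwise. All $n$ adversaries induce the same distribution of plays and answers. For some $j$, the expected number of rounds in which $j$ is exposed is therefore at most $\delta T$. Against that adversary, the expected $\alpha$-regret is at least $(\alpha(1-\varepsilon)-\alpha_1-\varepsilon)T$. Choose $\varepsilon$ small enough. ∎

## Appendix D. Proof of Theorem 3

### D.1 Upper Bound

In Algorithm 1, replace the projected gradient steps by exponential weights on the $n+1$ vertices of $\mathcal S_n$, and play the weighted mean. The linear payoffs lie in $[0,2]$, so the linear regret is at most $\sqrt{2T\ln(n+1)}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). By Lemma 1, the same quantity bounds $\mathcal R_{\alpha_m}$. By (4), we have $1-1/e-\alpha_m\le1/(2em)\le1/(5m)$. Since $f_t\le1$, the upper bound follows.

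### D.2 Lower Bound

Here $\gamma=1$. We treat the reward as one more value query, and we may assume that the learner uses its whole budget. Put
$$N_0=2^{V+1}(K+1)\le4m,\qquad\delta=\frac1{400N_0},$$
$$c(\ell)=\frac{(\ell-\delta)_+^2}{20},\qquad C_N(\ell)=N\,c(\ell/N),\qquad Z=C_{N_0}(1).$$
Then $\frac1{21N_0}\le Z\le\frac1{20}$. We can take $L=O(\log(2m))$, so
$$n_0=\lceil(K+V+1)(L+1)/\delta^2\rceil=O(m^3\log(2m)).$$

**The answering strategy.** Every gradient requested at a point of mass $s$ is reported as $e^{-s}\mathbf 1$.

The masses of the value queries cut $[0,1]$ into cells. The adversary gives each cell of length $\ell$ a *loss* in $[0,C_N(\ell)]$, and the losses add up to $Z$. Initially there is one cell and $N=N_0$. Each value query halves $N$ and cuts at most one cell in two. Convexity of $c$ gives
$$C_N(\ell_1+\ell_2)\le C_{N/2}(\ell_1)+C_{N/2}(\ell_2).$$
So the loss of a cut cell can be divided between its pieces. Taking $\ell_2=0$ shows that the other cells can keep their losses. A value query of mass $s$ is answered by $1-e^{-s}$ minus the total loss of the cells contained in $[0,s]$.

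**Building a profile.** At the end of the round, $N=K+1$. The masses of the gradient queries cut each cell into at most $K+1$ gaps. On a gap of length $\ell'>\delta$, place a triangular bump with slopes $\pm1/5$, supported on the first $\ell'-\delta$ of the gap. Its area is $c(\ell')$. By convexity, the bumps in a cell of length $\ell$ have total area at least $C_{K+1}(\ell)$. Scale them down so that their total area equals the loss of the cell.

Let $\zeta$ be the sum of all the bumps. It is supported in $[0,1]$ and is $\frac15$-Lipschitz, with $0\le\zeta\le\frac1{10}$ and $\int\zeta=Z$. It vanishes on $[s-\delta,s]$ for every played or queried mass $s$. Define
$$h(s)=1-e^{-s}-\int_0^s\zeta,\qquad w(s)=e^{-s}\left(1-\int_s^\infty e^u\zeta(u)\,du\right),\qquad H=h+w .$$
The function $h(|x|)$ agrees with all answers. We now check the hypotheses of Lemma 2.

We have $w'=\zeta-w$, so $w$ is exponential wherever $\zeta$ vanishes. This includes $[1,\infty)$ and the intervals $[s-\delta,s]$ above. On $[0,1]$, we have $w\ge e^{-1}-Z>\frac3{10}$. Hence $-1\le w'\le0$, and almost everywhere
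$$w''=w-\zeta+\zeta'\in[0,\tfrac65].$$
So $w$ is a profile.

Next,
$$H'(s)=e^{-s}\int_s^\infty e^u\zeta(u)\,du$$
is nonnegative, nonincreasing, and at most $e/20$. Also $|H''|=H'+\zeta\le\frac14$. Finally, $H(0)=w(0)$, and $H=1-Z$ on $[1,\infty)$.

Lemma 2 therefore applies, with $f^0(x)=h(|x|)$. By property 4, all of $f^0,\dots,f^n$ belong to $\mathcal B_n$. By property 3, $f^j$ agrees with all answers whenever $j$ is unexposed.

**The regret.** Since $h=H-w$ is nondecreasing, every reward is at most $h(1)=1-1/e-Z$. Lemma 3 with $A=1-Z$ gives a sequence in $\mathcal B_n$ on which
$$\begin{aligned}\frac{\mathcal R_{1-1/e}}T&\ge\left(1-\frac1e\right)(1-Z-4\delta)-\left(1-\frac1e-Z\right)\\&\ge\frac Ze-4\delta\ \ge\ \frac1{N_0}\left(\frac1{21e}-\frac1{100}\right)\ \ge\ \frac1{150N_0}\ \ge\ \frac1{600m}.\end{aligned}$$
This completes the proof. ∎
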